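# CURVATURE AND THE CRITICAL BATCH SIZE OF SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

For interpolating models that are nearly linear, the speed of the minibatch stochastic gradient method grows linearly with the batch size up to a critical value, and then saturates. We ask how this critical value depends on the curvature of the model when the curvature is not small. For nonlinear least squares with a uniformly conditioned tangent kernel, we prove a convergence rate that holds at every curvature. It recovers the rate for nearly linear models and improves the rates obtained from the Polyak–Łojasiewicz inequality. We prove a matching lower bound on a range of curvatures that includes the point where the linear law starts to fail. In the hard problem, sampling noise drives a ratchet that pushes the iterates uphill. As an application, we obtain batch saturation for a class of two-layer networks at widths linear in the inverse of the smallest kernel eigenvalue.

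## 1 Introduction

Enlarging the batch reduces the number of steps taken by the stochastic gradient method (SGD), but only up to a critical batch size. This has been observed in experiments (Shallue et al., 2018) and proved for linear least squares (Ma et al., 2018). Anonymous (n.d.) extends the upper bound to very wide neural networks, and arrives at a critical batch size of order

$$\frac{\gamma+\gamma L^2r^2/\lambda}{\Lambda+L^2r^2}. \tag{1.1}$$

Here $\gamma$ bounds the squared per-sample gradients of the model, and $\lambda$ and $\Lambda$ are the extreme eigenvalues of the tangent kernel. The constant $L$ is the curvature of the model, and $r$ is the radius of the ball in which training takes place.

Formula (1.1) suggests that curvature raises the critical batch size. However, the accompanying convergence theorem requires $L$ to be so small that both terms containing it are negligible. This work asks whether the effect is real, and how large it is. We show that it is real, and that its coefficient is the number of samples $n$ in place of $\gamma/\lambda$.

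**Theorem 1.1 (Informal).** *Consider nonlinear least squares with $n$ samples. Suppose that the tangent kernel has spectrum in $[\lambda,\Lambda]$ on a ball of radius $r\asymp\sqrt{\mathcal L(w_0)/\lambda}$ around the initial point. For every value of $L$, SGD with batch size $b$ reduces the loss $\mathcal L$ by a factor $\varepsilon$, with constant probability, in a number of iterations of order*

$$\frac{\Lambda+(\gamma+nL^2r^2)/b}{\lambda}\cdot\log\left(\frac2\varepsilon\right).$$

*If $b\le n/2$, $L^2r^2\lesssim\gamma^2/(n^2\lambda)$ and $\varepsilon=1/10$, then no constant stepsize does better in the worst case.*

In this range, the worst-case critical batch size is therefore

$$b^*\asymp\frac{\gamma+nL^2r^2}{\Lambda}.$$

One always has $n\le\gamma/\lambda$, and the gap is large for ill-conditioned kernels. Thus the linear law survives until $L^2r^2\approx\gamma/n$, whereas the Jacobian is guaranteed to be nearly constant only for $L^2r^2\lesssim\lambda$. Beyond $\gamma/n$, curvature slows down small batches.

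Earlier guarantees do not detect this behavior, and they fall into two groups.

The first group uses the Polyak–Łojasiewicz (PL) inequality with the loss as the Lyapunov function (Bassily et al., 2018; Khaled & Richtárik, 2020; Gower et al., 2021). These results allow curvature, but their complexity is a product of two condition numbers even when $L=0$. The recent high-probability PL bound of Galli et al. (2026) has the same feature. The analyses of SGD for nonlinear least squares by Oymak & Soltanolkotabi (2019) and Liu et al. (2022) also use stepsizes proportional to $\lambda$.

The second group, which is closest to this work, uses the distance to the solution set (Liu et al., 2023; Anonymous, n.d.). It obtains a single condition number, but only for nearly linear models or near the solutions.

Our upper bound uses a variant of the Moreau envelope, whose use as a Lyapunov function for SGD is due to Davis & Drusvyatskiy (2019). The main change is that we measure distance in a metric adapted to the Jacobian, which discounts noise in stiff directions. To keep the iterates in a ball, we adapt a potential of Oymak & Soltanolkotabi (2019). The lower bound borrows the idea of a noise-driven rotor from statistical physics (Filliger & Reimann, 2007).

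## 2 Assumptions and known results

We study the problem

$$\min_{w\in\mathbb R^d}\ \mathcal L(w)=\frac1{2n}\sum_{i=1}^n(f_i(w)-y_i)^2=\frac12\|F(w)\|^2,$$

where the $f_i$ are continuously differentiable and $F_i=(f_i-y_i)/\sqrt n$. We write $J(w)=\nabla F(w)$ for the Jacobian, $K(w)=J(w)J(w)^\top$ for the tangent kernel, and $\mathcal S$ for the set of zeros of $F$. In each iteration, SGD draws a fresh uniformly random subset $S\subset\{1,\dots,n\}$ of size $b$ and sets

$$w_{t+1}=w_t-\eta\,g(w_t,S),\qquad g(w,S)=\frac1b\sum_{i\in S}(f_i(w)-y_i)\nabla f_i(w).$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Assumption 1.** The following hold on a given convex set, with $\lambda>0$.

1. **(Conditioning)** $\lambda I\preceq K(w)\preceq\Lambda I$.
2. **(Bounded gradients)** $\|\nabla f_i(w)\|^2\le\gamma$ for every $i$.
3. **(Curvature)** Every $\nabla f_i$ is $L$-Lipschitz.

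The assumption implies that $J$ is $L$-Lipschitz in operator norm, and that the PL inequality $\|\nabla\mathcal L\|^2\ge\lambda\|F\|^2$ holds. Taking the trace of $K$ gives $n\lambda\le\gamma$.

Let $R>0$ be a bound on the initial residual $\|F(w_0)\|$, and define

$$\mu\triangleq LR,\qquad \beta_0\triangleq\Lambda+\frac\gamma b,\qquad \beta\triangleq\beta_0+\frac{\mu\min\{n\mu,\gamma\}}{b\lambda}. \tag{2.1}$$

The relevant radius is $r\asymp R/\sqrt\lambda$, so that $\mu^2/\lambda\asymp L^2r^2$.

Up to constants and logarithms, the known iteration counts are as follows. None of them is used in our proofs.

| Method | Restriction on curvature | Iterations |
|---|---|---|
| Full batch (Liu et al., 2022) | none | $(\Lambda+\mu)/\lambda$ |
| SGD, via the PL inequality | none | $\frac{\Lambda+\mu}{\lambda}\left(1+\frac{\gamma}{b\lambda}\right)$ |
| SGD (Anonymous, n.d., Theorem 4.1) | $\mu\lesssim\lambda\sqrt{\lambda/\beta_0}$ | $\beta_0/\lambda$ |

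In the second row, $\Lambda+\mu$ plays the role of the smoothness constant of $\mathcal L$. We will prove the bound $\beta/\lambda$. It never exceeds the order of the second row, and it has the order of the third whenever $\mu\le\sqrt{\lambda\gamma/n}$.

## 3 Convergence of SGD at any curvature

We first record two moment estimates. For $M\succeq0$, write $\|z\|_M^2=\langle z,Mz\rangle$.

**Lemma 3.1 (Moments of the gradient estimator).** *Let $M\succeq0$, and suppose that $\|\nabla f_i(w)\|^2\le\gamma$ for all $i$. Then, with all functions evaluated at $w$,*

$$\mathbb E\|g\|_M^2\le\|\nabla\mathcal L\|_M^2+\frac1b\max_i\|\nabla f_i\|_M^2\,\|F\|^2,$$

$$\mathbb E\|g-\nabla\mathcal L\|^4\le C\frac{\gamma^2}{b^2}\|F\|^2\Big(\|F\|^2+\frac1b\max_i|f_i-y_i|^2\Big).$$

*Proof.* The expectation of a convex function of a sample sum can only increase when the sample is drawn with replacement (Hoeffding, 1963, Theorem 4; see Gross & Nesme, 2010, for the vector case). We may therefore take $g-\nabla\mathcal L$ to be an average of $b$ independent copies $\xi_k$ of $\xi=(f_i-y_i)\nabla f_i-\nabla\mathcal L$, with $i$ uniform. The first estimate is then immediate. For the second, expanding the fourth power gives

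$$\mathbb E\Big\|\sum_k\xi_k\Big\|^4\le3b^2(\mathbb E\|\xi\|^2)^2+b\,\mathbb E\|\xi\|^4.$$

It remains to note that $\mathbb E\|\xi\|^2\le\gamma\|F\|^2$ and $\mathbb E\|\xi\|^4\le16\gamma^2\|F\|^2\max_i|f_i-y_i|^2$. □

We may assume that $\mu\ge\lambda$, since enlarging $L$ until $\mu=\lambda$ at most doubles $\beta$. Then $\mu\le\beta$, because $b\le n\le\gamma/\lambda$.

Set $A=120$ and $a=A\mu$. For a reference point $v$, define

$$M(v)=a\big(aI+J(v)^\top J(v)\big)^{-1},$$

$$\Theta(w,v)=\mathcal L(v)+\frac a2\|w-v\|_{M(v)}^2+\frac\lambda2\|w-v\|^2+\frac{A^2L^2}4\|w-v\|^4.$$

The last two terms control the fluctuations in the stiff directions, which the metric $M(v)$ discounts.

**Lemma 3.2 (One step).** *There is an absolute constant $c_0>0$ with the following property. Suppose that Assumption 1 holds on a ball containing $w$ and $v$ in its interior, and that $\Theta(w,v)\le R^2/2$. Suppose also that, for some $0\le\zeta\le\sqrt\lambda/A$, the point $v$ minimizes $\sqrt{2\Theta(w,\cdot)}+\zeta\|\cdot-w_0\|$. Then for every $\eta\le c_0/\beta$,*

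$$\mathbb E\,\Theta(w-\eta g(w,S),v)\le\Theta(w,v)-c\eta\lambda\big(\Theta(w,v)+\mathcal L(w)\big).$$

*Proof.* Write $\Theta=\Theta(w,v)$, $J=J(v)$ and $M=M(v)$. If $\Theta=0$, then $w=v\in\mathcal S$ and there is nothing to prove. Otherwise, set

$$z=w-v,\qquad \Delta=F(w)-F(v),\qquad s=\lambda+A^2L^2\|z\|^2,$$

$$p=\nabla_w\Theta=aMz+sz,\qquad \mathcal D=a^2\|z\|^2+s\|\Delta\|^2.$$

We will use the relations $0\prec M\preceq I$, $MJ^\top J=a(I-M)$ and $JMJ^\top\preceq aI$. The bound $\Theta\le R^2/2$ gives

$$\|F(v)\|\le R,\qquad \|JMz\|^2\le a\|z\|_M^2\le R^2,\qquad AL\|z\|^2\le\sqrt2R. \tag{3.1}$$

In particular, $s\le2a$ and $\|p\|\le3a\|z\|$.

*Step 1: optimality of $v$.* Let $v'\to v$, and mark quantities at $v'$ with a prime. We have

$$M'-M=-\tfrac1aM'\big(J'^\top(J'-J)+(J'-J)^\top J\big)M.$$

By (3.1), it follows that $\frac a2|\langle z',(M'-M)z'\rangle|\le(\mu\|z\|+o(1))\|v'-v\|$. Hence

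$$\Theta(w,v')\le\Theta+\langle\nabla\mathcal L(v)-p,v'-v\rangle+(\mu\|z\|+o(1))\|v'-v\|.$$

Minimality of $v$ gives $\Theta(w,v')\ge\Theta-\zeta\sqrt{2\Theta}\,\|v'-v\|$. Comparing the two estimates yields

$$\|\nabla\mathcal L(v)-p\|\le\mu\|z\|+\sqrt{2\lambda\Theta}/A.$$

The PL inequality gives $2\lambda\Theta\le\|\nabla\mathcal L(v)\|^2+\lambda(a+s)\|z\|^2$, and $\lambda(a+s)\le a^2$. Therefore $\sqrt{2\lambda\Theta}\le5a\|z\|+\sqrt{2\lambda\Theta}/A$. We conclude that

$$\sqrt{2\lambda\Theta}\le6a\|z\|,\qquad \|\nabla\mathcal L(v)-p\|\le7\mu\|z\|. \tag{3.2}$$

Since $s\|F(v)\|^2\le2\lambda\Theta+a^2\|z\|^2$, we also obtain

$$\lambda\Theta+s\|F(w)\|^2\le C\mathcal D. \tag{3.3}$$

*Step 2: the drift.* We have $\nabla\mathcal L(w)=\nabla\mathcal L(v)+J^\top\Delta+(J(w)-J)^\top F(w)$. By (3.2), we may write $\nabla\mathcal L(w)=p+J^\top\Delta+q$, where

$$\|q\|\le8\mu\|z\|+L\|z\|\|\Delta\|\le9\sqrt{\mathcal D}/A.$$

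The linearization error $e=\Delta-Jz$ satisfies $\|e\|\le L\|z\|^2/2\le R$. Consequently,

$$\begin{aligned}\langle p,J^\top\Delta\rangle&=a\langle JMz,Jz+e\rangle+s\langle\Delta-e,\Delta\rangle\\&\ge a^2\langle z,(I-M)z\rangle+\frac s2\|\Delta\|^2-aR\|e\|-\frac s2\|e\|^2.\end{aligned}$$

Each of the two subtracted terms is at most $\mathcal D/(2A)$. Moreover, $\|p\|^2\ge a^2\|Mz\|^2$ and $M^2+I-M\succeq\frac34I$. Finally, $|\langle p,q\rangle|\le27\mathcal D/A$. Adding these estimates gives

$$\langle p,\nabla\mathcal L(w)\rangle\ge\Big(\frac12-\frac{28}A\Big)\mathcal D\ge\frac{\mathcal D}4.$$

*Step 3: the noise.* From now on, constants absorb $A$. Expanding the polynomial $\Theta(\cdot,v)$ around $w$ gives

$$\mathbb E\,\Theta(w-\eta g,v)\le\Theta-\frac{\eta\mathcal D}4+C\eta^2\big(s\,\mathbb E\|g\|^2+a\,\mathbb E\|g\|_M^2\big)+C\eta^4L^2\,\mathbb E\|g\|^4. \tag{3.4}$$

We bound the three expectations with Lemma 3.1 and (3.3). The first satisfies $s\,\mathbb E\|g\|^2\le\beta_0s\|F(w)\|^2\le C\beta\mathcal D$.

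For the second, observe that

$$\|\nabla f_i(v)\|_M^2=n[JMJ^\top]_{ii}\le\min\{na,\gamma\}. \tag{3.5}$$

Hence $\|\nabla f_i(w)\|_M^2\le2s(1+\min\{na,\gamma\}/\lambda)$. We also have $\|J^\top\Delta\|_M^2\le a\|\Delta\|^2\le a\Lambda\|z\|^2$. The decomposition of $\nabla\mathcal L(w)$ from Step 2 now gives

$$a\,\mathbb E\|g\|_M^2\le C\Big(a+\Lambda+\frac{a\min\{na,\gamma\}}{b\lambda}\Big)\mathcal D\le C\beta\mathcal D.$$

For the third, write $\nabla\mathcal L(w)=\nabla\mathcal L(v)+(J(w)-J)^\top F(v)+J(w)^\top\Delta$. This shows that $\|\nabla\mathcal L(w)\|\le C\beta\|z\|$, and so

$$L^2\|\nabla\mathcal L(w)\|^4\le C\beta^2s\Lambda\|F(w)\|^2\le C\beta^3\mathcal D.$$

Next, we have $\|F(w)\|^2\le2R^2+2\Lambda\|z\|^2$ and $|f_i(w)-y_i|^2\le2nR^2+2\gamma\|z\|^2$. Using $b\le n$ and $s\ge\max\{\lambda,L^2\|z\|^2\}$, we get

$$L^2\,\mathbb E\|g-\nabla\mathcal L(w)\|^4\le C\frac{\gamma^2}{b^2}\Big(\frac{n\mu^2}{b\lambda}+\beta_0\Big)s\|F(w)\|^2\le C\beta^3\mathcal D.$$

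The last inequality is immediate if $n\mu\le\gamma$. Otherwise, $n\le\gamma/\lambda$ gives $\frac{\gamma^2}{b^2}\cdot\frac{n\mu^2}{b\lambda}\le\frac\gamma b\big(\frac{\mu\gamma}{b\lambda}\big)^2\le\beta^3$.

For small $c_0$, the right side of (3.4) is thus at most $\Theta-\eta\mathcal D/8$. The claim follows from (3.3). □

We apply the lemma twice, once to confine the iterates and once to obtain the rate.

**Theorem 3.3 (Batch size, curvature and iteration complexity).** *There are absolute constants $c_0,C_0>0$ such that the following holds for all $\delta_1,\delta_2,\varepsilon\in(0,1)$. Suppose that $\|F(w_0)\|\le\delta_1R$, and that Assumption 1 holds on $B_r(w_0)$ with $r=C_0R/\sqrt\lambda$. Let $\beta$ be given by (2.1), and fix*

$$0<\eta\le\frac{c_0}\beta\qquad\text{and}\qquad t\ge\frac{C_0}{\eta\lambda}\log\left(\frac2{\varepsilon\delta_2}\right).$$

*Then with probability at least $1-\delta_1-\delta_2$, all iterates lie in $B_r(w_0)$, and*

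$$\operatorname{dist}^2(w_t,\mathcal S)\le\varepsilon\,\frac{\|F(w_0)\|^2}\lambda,\qquad \min_{k\le t}\mathcal L(w_k)\le\varepsilon\,\mathcal L(w_0).$$

*Proof.* Define

$$V(w)=\min_v\Theta(w,v),\qquad \Psi(w)=\min_v\Big\{\sqrt{2\Theta(w,v)}+\frac{\sqrt\lambda}A\|v-w_0\|\Big\}.$$

Both minima over $\mathbb R^d$ are attained, by continuity and coercivity. Clearly $\sqrt{2V}\le\Psi$ and $\Psi(w_0)\le\|F(w_0)\|$.

Suppose that $\Psi(w)\le R$. Then $\|w-w_0\|\le AR/\sqrt\lambda$. Both minimizers satisfy $\Theta(w,v)\le R^2/2$, so they lie within $R/\sqrt\lambda$ of $w$. For $C_0\ge A+3$, Lemma 3.2 therefore applies to each of them.

Along the gradient flow $v(\cdot)$ started at the minimizer $v$ defining $V(w)$, the PL inequality gives $\frac{d}{dt}\|F\|\le-\sqrt\lambda\|\dot v\|$. The flow thus stays in the ball and converges to a point of $\mathcal S$ within distance $\|F(v)\|/\sqrt\lambda$ of $v$. Hence

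$$\lambda\operatorname{dist}^2(w,\mathcal S)\le4V(w)\qquad\text{whenever }\Psi(w)\le R. \tag{3.6}$$

Let $\tau$ be the first time at which $\Psi(w_t)>R$. By Lemma 3.2 and Jensen's inequality, $\Psi(w_{t\wedge\tau})$ is a nonnegative supermartingale. Therefore $\mathbb P(\tau<\infty)\le\delta_1$.

Set $V_k=\mathbb E[V(w_k)1_{\tau>k}]$ and $\ell_k=\mathbb E[\mathcal L(w_k)1_{\tau>k}]$. Lemma 3.2 with $\zeta=0$ gives $V_{k+1}\le(1-c\eta\lambda)V_k-c\eta\lambda\ell_k$. It follows that

$$V_t\le e^{-c\eta\lambda t}\mathcal L(w_0),\qquad c\eta\lambda\sum_{t/2\le k\le t}\ell_k\le e^{-c\eta\lambda t/2}\mathcal L(w_0).$$

Since $\eta\lambda t\ge1$, some $k\le t$ satisfies $\ell_k\le Ce^{-c\eta\lambda t/2}\mathcal L(w_0)$. Markov's inequality and (3.6) now give both conclusions. □

The factor $n$ enters through (3.5). The quantity $[JMJ^\top]_{ii}/a$ is a ridge leverage score of the kernel (Alaoui & Mahoney, 2015), so it is at most one however large the gradients are. In the Euclidean metric, only the bound $\gamma$ is available.

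## 4 A matching lower bound

We now show that the curvature term in (2.1) is necessary. A single problem serves for all stepsizes and all batch sizes up to $n/2$.

**Theorem 4.1 (Curvature slows down minibatch SGD).** *There are absolute constants $c_*,C_*>0$ with the following property. Let $n\ge3$ and $\mu=LR\ge C_*\lambda$. Then there is a problem with $\|F(w_0)\|\le R$ that satisfies Assumption 1 on all of $\mathbb R^d$ with $\Lambda=\mu$ and $\gamma=n\mu$, and for which the following holds. For every $b\le n/2$ and every $\eta>0$, with probability at least $3/4$,*

$$\mathcal L(w_t)>\frac{\mathcal L(w_0)}{10}\qquad\text{for all }t\le c_*\frac{n\mu^2}{b\lambda^2}.$$

The construction uses three small absolute constants, chosen in the order $\omega$, then $c_1\le\omega^2/2$, then $c_2$. Generic constants and $O(\cdot)$ do not depend on them. Put

$$N=n-1,\qquad \nu=c_1\mu,\qquad \rho=c_2\mu/\lambda.$$

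We choose $C_*$ last, so $\rho$ is as large as we need.

**The ratchet.** Fix a smooth function $\psi:\mathbb R^2\to[0,1]$ that equals one for $\|W\|\le4$ and zero for $\|W\|\ge5$. Fix a smooth function $\phi$ with $0\le\phi'\le1$, such that $\phi'=1$ on $(-\infty,0]$ and $\phi'=0$ on $[1,\infty)$. For $(X,Y,Z)\in\mathbb R\times\mathbb R^2\times\mathbb R$, let $W$ be the rotation of $Y$ by the angle $\omega\phi(Z)$. Define

$$Q(X,W)=\psi(W)\Big[(W_1-\tanh X)^2+\tfrac12(W_2-\tanh X)^2\Big],\qquad U(X,Y,Z)=\omega^2Z+Q(X,W).$$

Sampling noise will shake $X$. The two coordinates of $W$ follow $\tanh X$ at different speeds, so $W$ circulates, and the resulting torque pushes $Z$ up its slope.

The first and second derivatives of $U$ are bounded by $C$. Furthermore,

$$\partial_ZU=\omega^2-\omega\phi'(Z)\,\mathcal T,\qquad\text{where}\quad \mathcal T\triangleq W_2\,\partial_{W_1}Q-W_1\,\partial_{W_2}Q.$$

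Since $|\mathcal T|\le5\|\nabla_YU\|$, we have

$$\|\nabla_{Y,Z}U\|\ge\omega^2/6\qquad\text{everywhere}. \tag{4.1}$$

**The problem.** Take $N$ triples $(X_j,Y_j,Z_j)$, restricted to the subspace $\sum_jX_j=0$, and one further coordinate $p\in\mathbb R$. Put $R_0=R/2$ and $\ell=R_0/\sqrt{N\rho\nu}$. The parameter is $w=(\ell X,\ell Y,\ell Z,p)$, and gradients are taken within the subspace. All labels are zero, and

$$u=1+\frac1{N\rho}\sum_{j=1}^NU(X_j,Y_j,Z_j),\qquad r_i=u+\frac{X_i}{\sqrt\rho},$$

$$f_i=R_0r_i\quad(i\le N),\qquad f_n=\sqrt{n\mu}\,p.$$

We start from $X=Y=Z=0$ and $f_n=\sqrt nR_0$. Then $\mathcal L(w_0)\le R_0^2$, and so $\|F(w_0)\|\le R$.

**Lemma 4.2.** *This problem satisfies Assumption 1 everywhere, with $\Lambda=\mu$ and $\gamma=n\mu$.*

*Proof.* The last sample is orthogonal to the others and contributes the kernel eigenvalue $\mu$. For $i\le N$, we have $\|\nabla^2f_i\|\le C\nu/R_0\le L$ and $\|\nabla f_i\|^2\le CN\nu\le n\mu$.

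Decompose $\xi\in\mathbb R^N$ as $\xi_0\mathbf 1/\sqrt N+\xi_\perp$, with $\xi_\perp\perp\mathbf 1$. Viewing $\xi_\perp$ as a vector in the $X$ block, we have

$$\xi^\top K\xi=\frac Nn\|v\|^2,\qquad\text{where}\quad v=\sqrt\nu\,\xi_\perp+\xi_0\nabla_w(R_0u).$$

The vector $\nabla_w(R_0u)$ has norm at most $C\sqrt{\nu/\rho}$. By (4.1), its $(Y,Z)$ part has norm at least $\omega^2\sqrt{\nu/\rho}/6$. Reading off the $(Y,Z)$ part of $v$, and then its $X$ part, gives

$$\sqrt{\nu/\rho}\,|\xi_0|+\sqrt\nu\,\|\xi_\perp\|\le C\omega^{-2}\|v\|.$$

This block of $K$ therefore has spectrum in $[c\,\omega^4\nu/\rho,\,C\nu]$. That interval lies in $[\lambda,\mu]$ by the choice of $c_1$ and $c_2$. □

**The dynamics.** If $\eta n\mu\ge2b$, then $|f_n|$ never decreases and Theorem 4.1 holds trivially. We may therefore assume that

$$\alpha\triangleq\eta N\nu/b\le2c_1\le\omega^2.$$

Let $I_j$ be the indicator of $j\in S$, and put

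$$\theta=\frac\alpha N\sum_{j\le N}I_jr_j,\qquad h=\frac{\alpha b}n.$$

For the rest of this section, $\Delta$ denotes the increment over one step, and $\mathbb E_t$ denotes expectation given the current iterate. Since $u$ is the average of the $r_j$, we have $\mathbb E_t\theta=hu$. The SGD update reads

$$\Delta X_j=-\sqrt\rho\,(\alpha I_jr_j-\theta)-\theta E_j,\qquad \Delta(Y_j,Z_j)=-\theta\,\nabla_{Y,Z}U(X_j,Y_j,Z_j). \tag{4.2}$$

Here $E_j$ is $\partial_XU(X_j,Y_j,Z_j)$ minus its average over $j$, so $|E_j|\le C$.

**Lemma 4.3 (Invariant region).** *For every sequence of batches, all iterates satisfy $r_j\ge0$, $\|Y_j\|\le3$ and $Z_j\le2$. Moreover, $u\le1+\omega$ and $0\le\theta\le2\alpha$.*

*Proof.* The first three bounds hold initially. Whenever they hold, we have $u\le1+C/\rho\le1+\omega$ and $0\le\theta\le\alpha u\le2\alpha$. We check that they are preserved.

The cutoff $\psi$ is inactive, so

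$$\|Y_j+\Delta Y_j\|=\|W-\theta\nabla_WQ\|\le3(1-\theta)+\sqrt5\,\theta\le3.$$

Next, $|\Delta Z_j|\le C\omega\theta\le1$, and $\Delta Z_j\le0$ whenever $Z_j\ge1$. Finally, (4.2) gives $\sum_j|\Delta X_j|\le CN\sqrt\rho\,\theta$, and hence $|\Delta u|\le C\theta/\sqrt\rho$. Therefore

$$r_j+\Delta r_j\ge(1-\alpha)r_j+\theta\,(1-C/\sqrt\rho)\ge0.\qquad\square$$

Let $\tau$ be the first time at which $u<1-\omega$. The next lemma shows that, once the noise is strong enough, the coordinates $Z_j$ descend no faster than a random walk.

**Lemma 4.4 (The ratchet holds).** *If $\rho\alpha\ge\omega^{-2}$, then for every $j$ and $T$,*

$$\mathbb E\max_{t\le T\wedge\tau}(-Z_{j,t})\le C\big(1+\sqrt{hT}\big).$$

*Proof.* Fix $j$, drop it from $X_j,Y_j,Z_j$, and consider times $t<\tau$. At such times $|u-1|\le\omega$.

*Step 1: moments of the increments.* Put $x=X/\sqrt{\rho\alpha}$, so that $r_j=u+\sqrt\alpha\,x$. By (4.2),

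$$\Delta x=-(\alpha I_jr_j-\theta)/\sqrt\alpha+O(\omega\theta).$$

Since $\mathbb E_tI_j=h/\alpha$ and $\mathbb E_t\theta^2\le4\alpha h$, we obtain

$$\mathbb E_t\Delta x=-hx+O(\omega h),\qquad \mathbb E_t(\Delta x)^2\le Ch(1+\alpha x^2),\qquad |\Delta x|\le C\sqrt\alpha\,(1+|x|).$$

Expanding powers and using that $\alpha$ is small gives, for an absolute constant $C'$,

$$\mathbb E_t\Delta(x^2)\le h(C'-x^2),\qquad \mathbb E_t\Delta(x^4)\le h(C'-x^4). \tag{4.3}$$

We also need a lower bound on the noise. Given $j\in S$, any other index is sampled with probability $\pi=\frac{b-1}{n-1}\le\frac12$. For $|x|\le1$, it follows that

$$\mathbb E_t[\Delta x\mid j\in S]=-\sqrt\alpha\,\big[(1-\pi)(1-\tfrac1N)u+O(\sqrt\alpha)\big].$$

As $N\ge2$, this gives $\mathbb E_t(\Delta x)^2\ge ch$. The function $\sqrt{1+x^2}$ is convex, and it is strongly convex on $[-2,2]$. Thus, for an absolute constant $c'\in(0,1]$ and all $x$,

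$$\mathbb E_t\Delta\sqrt{1+x^2}\ge h\big(c'1_{|x|\le1}-|x|-C\omega\big). \tag{4.4}$$

Next put $\chi=\tanh X$ and $B=-\nabla_WQ=(2(\chi-W_1),\,\chi-W_2)$. The rotation angle changes by $O(\omega^2\theta)$ in one step, so $\Delta W=\theta B+O(\omega\theta)$. Hence

$$\mathbb E_t\Delta W=hB+O(\omega h),\qquad \mathbb E_t\|\Delta W\|^2\le C\omega^2h.$$

*Step 2: a corrected height.* In the invariant region, $\mathcal T=W_1W_2+\chi(W_1-2W_2)$. Put

$$D=W_1-W_2,\qquad G=-W_1^2+3W_1W_2-2W_2^2,\qquad H=x(2W_1-3W_2).$$

Direct expansion shows that $\mathcal T+\langle\nabla G,B\rangle=4D^2$. Therefore

$$h\mathcal T+\mathbb E_t\Delta G=4hD^2+O(\omega h). \tag{4.5}$$

The product rule, with Cauchy–Schwarz for the term $\Delta x\,\Delta W$, gives

$$\mathbb E_t\Delta H=h(x\chi-6xD)+O\big(\omega h(1+|x|)\big). \tag{4.6}$$

Here $x\chi\ge|x|-\omega$, because $|X|(1-\tanh|X|)\le1$ and $\rho\alpha\ge\omega^{-2}$.

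Set $\kappa=\min\{1,c'/(24C')\}$, and define

$$\Gamma=G+\kappa H+\frac\kappa2\sqrt{1+x^2}-3\kappa^2x^2,\qquad \Phi=Z+\omega\Gamma.$$

When $Z\le0$, we have $\mathbb E_t\Delta Z=\omega h(\mathcal T+O(\omega))$. Combining this with (4.3)–(4.6) yields

$$\frac{\mathbb E_t\Delta\Phi}{\omega h}\ge\big(4D^2-6\kappa xD+3\kappa^2x^2\big)+\frac\kappa2\big(|x|+c'1_{|x|\le1}\big)-3C'\kappa^2-C\omega(1+|x|).$$

The first term is nonnegative. The second is at least $\kappa c'(1+|x|)/4$, while $3C'\kappa^2\le\kappa c'/8$. For $\omega$ small enough, we conclude that

$$\mathbb E_t\Delta\Phi\ge0\qquad\text{whenever }t<\tau\text{ and }Z_t\le0. \tag{4.7}$$

*Step 3: fluctuations.* Since $x_0=0$, (4.3) gives, for every stopping time $\sigma\le T\wedge\tau$,

$$\mathbb E\,x_\sigma^4+h\,\mathbb E\sum_{t<\sigma}x_t^4\le C'hT.$$

All maxima below are over $t\le T\wedge\tau$. Stopping when $x^4$ reaches a level $y$ shows that $\mathbb P(\max x_t^4\ge y)\le C'hT/y$. Hence $\mathbb E\max x_t^2\le C\sqrt{hT}$, and so $\mathbb E\max|\Gamma_t|\le C(1+\sqrt{hT})$.

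Let $\mathcal M_t$ be the martingale part of $\Phi_{t\wedge\tau}$. We have $|\Delta\Phi|\le C(1+|x|)(|\Delta x|+\theta)$, so the increments of $\mathcal M$ have conditional variance at most $Ch(1+x^4)$. Doob's inequality gives $\mathbb E\max|\mathcal M_t|\le C\sqrt{hT}$.

Now suppose that $Z_t<0$ for some $t\le T\wedge\tau$. Let $k$ be the smallest index such that $Z_k,\dots,Z_t$ are all nonpositive. Then $Z_k\ge-1$, and (4.7) gives $\Phi_t-\Phi_k\ge\mathcal M_t-\mathcal M_k$. Therefore

$$-Z_t\le1+2\max|\Gamma|+2\max|\mathcal M|.$$

Taking the maximum over $t$ and then the expectation proves the lemma. □

*Proof of Theorem 4.1.* Before time $\tau$, we have $\mathcal L(w_t)\ge\frac N{2n}R_0^2u^2>\mathcal L(w_0)/10$. Since $Q\ge0$, the average of the $-Z_j$ at time $\tau$ is at least $\rho$. Markov's inequality gives

$$\mathbb P(\tau\le T)\le\frac1\rho\max_j\mathbb E\max_{t\le T\wedge\tau}(-Z_{j,t}).$$

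Take $T=\lfloor c_3\rho^2n/b\rfloor$, so that $hT\le c_3\alpha\rho^2$.

If $\rho\alpha<\omega^{-2}$, we use $\mathbb E_t|\Delta Z_j|\le Ch$. This bounds the probability by $ChT/\rho\le Cc_3/\omega^2$.

If $\rho\alpha\ge\omega^{-2}$, Lemma 4.4 bounds it by $C(1/\rho+\sqrt{c_3})$.

Both bounds are at most $1/4$ when $c_3$ is small and $\rho$ is large. The theorem follows with $c_*=c_3c_2^2$. □

By Theorems 3.3 and 4.1, optimally tuned SGD needs $\Theta(n\mu^2/(b\lambda^2))$ iterations on this problem for every $b\le n/2$. The full-batch method needs only $O(\mu/\lambda)$. Using half of the data in each step is therefore slower by a factor of order at least $\mu/\lambda$.

## 5 Consequences for the critical batch size and neural networks

Fix the parameters $n,\lambda,\Lambda,\gamma,L,R$. Consider all problems with $\|F(w_0)\|\le R$ that satisfy Assumption 1 on the whole space. Let $T^*(b)$ be the smallest $T$ for which some constant stepsize achieves $\min_{t\le T}\mathcal L(w_t)\le\mathcal L(w_0)/10$, with probability at least $1/2$, on each of these problems.

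**Theorem 5.1 (Worst-case iteration complexity).** *Suppose that $n\ge3$, $2\lambda\le\gamma/n\le\Lambda\le\gamma$, and $\mu\le\gamma/n$. Then for every $b\le n/2$, up to absolute constants,*

$$T^*(b)\asymp\frac1\lambda\left(\Lambda+\frac{\gamma+n\mu^2/\lambda}b\right).$$

*Proof.* The upper bound is Theorem 3.3, with $4R$ in place of $R$ and $\delta_1=\delta_2=1/4$.

If $\mu\ge C_*\lambda$, the problem of Theorem 4.1 belongs to the class, so $T^*(b)\ge c_*n\mu^2/(b\lambda^2)$. Otherwise $n\mu^2/\lambda\le C\gamma$. In both cases, it remains to show that $T^*(b)\ge c\beta_0/\lambda$. We use three linear problems with zero labels, depending on the stepsize.

Suppose first that $\eta\gamma\ge2b$. For $f_i=\sqrt\gamma\,w^{(i)}$, no residual ever shrinks.

Suppose next that $\eta\gamma<2b$ and $\eta\Lambda\ge20$. Take $f_i=P+q_i$, where $P=\sqrt{\Lambda/2}\,w^{(0)}$ and $q_i=\sqrt{n\lambda}\,w^{(i)}$. Start from $P=R$ and $q=0$, and note that $\eta n\lambda\le b$. If $\max_i|q_i|\le|P|/2$, then one step yields $|P^+|\ge4|P|$ and $|q_i^+|\le2|P|$. The condition is thus preserved, and the loss never falls below its initial value.

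In the remaining case, $\eta\beta_0\le22$ and $\eta n\lambda\le b$. For $f_i=\sqrt{n\lambda}\,w^{(i)}$, the loss is nonincreasing and $\mathbb E\mathcal L(w_T)\ge(1-2\eta\lambda T)\mathcal L(w_0)$. Success therefore requires $T\ge c/(\eta\lambda)\ge c\beta_0/\lambda$. □

The ordering of $\lambda,\Lambda,\gamma$ in the theorem is only a normalization. The best constants in Assumption 1 always satisfy it, up to the factor two.

For $\mu>\gamma/n$, the curvature term in (2.1) is $\mu\gamma/(b\lambda)$, which does not involve $n$. Theorem 4.1 attains this term at $n=\lfloor\gamma/\mu\rfloor$, whenever its hypotheses hold for that value of $n$.

We next turn to a family of networks whose kernel is conditioned at every width. It was also studied by Oymak & Soltanolkotabi (2019). Let

$$f(w,x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\,\sigma(\langle w^{(j)},x\rangle),$$

with fixed signs $a_j$. Assume that $0<\sigma_0\le\sigma'\le1$ and that $\sigma'$ is 1-Lipschitz, as for a smoothed leaky ReLU. Let the inputs $x_1,\dots,x_n$ be linearly independent unit vectors, and put $\Sigma=\frac1n(\langle x_i,x_k\rangle)_{i,k}$.

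**Theorem 5.2 (Two-layer networks of any width).** *Let $\lambda=\sigma_0^2\lambda_{\min}(\Sigma)$ and $R=\|F(w_0)\|/\delta_1$. For every width $m\ge1$, the conclusion of Theorem 3.3 holds with*

$$\beta=\|\Sigma\|_{\mathrm{op}}+\frac1b\left(1+\frac{nR^2}{m\lambda}\right).$$

*Proof.* We have $K(w)=\frac1m\sum_jD_j\Sigma D_j$, where $D_j$ is the diagonal matrix with entries $\sigma'(\langle w^{(j)},x_i\rangle)$. Hence Assumption 1 holds everywhere with the stated $\lambda$, with $\Lambda=\|\Sigma\|_{\mathrm{op}}$, $\gamma=1$ and $L=1/\sqrt m$. The displayed value bounds (2.1) from above. □

The guarantee for linear models therefore holds as soon as $m\ge nR^2/\lambda$. With the same value of $L$, a nearly constant Jacobian calls for $m\gtrsim R^2/\lambda^2$. The smallness condition of Anonymous (n.d.) calls for $m\gtrsim\beta_0R^2/\lambda^3$.

## 6 Conclusion

We bounded the iteration complexity of minibatch SGD for uniformly conditioned nonlinear least squares at every curvature. For $\mu\le\gamma/n$ and $b\le n/2$, the bound is sharp up to constants: curvature adds $nL^2r^2$ to the squared gradient norm in the formula for the critical batch size.

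The lower bound has three limits. It concerns constant stepsizes, and its hard problem is not a standard network. For $\mu>\gamma/n$, we have also not shown that (2.1) is sharp for each individual value of $n$.

## References

A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.

Anonymous. SGD batch saturation for training wide neural networks. Manuscript under double-blind review, n.d.

R. Bassily, M. Belkin, and S. Ma. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1):207–239, 2019.

R. Filliger and P. Reimann. Brownian gyrator: A minimal heat engine on the nanoscale. *Physical Review Letters*, 99:230602, 2007.

L. Galli, D. A. Parletta, and A. Paudice. Taming the tails of stochastic gradient descent in the interpolation regime. arXiv:2611.24562, 2026.

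R. Gower, O. Sebbouh, and N. Loizou. SGD for structured nonconvex functions: Learning rates, minibatching and interpolation. *AISTATS*, 2021.

D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. arXiv:2002.03329, 2020.

C. Liu, L. Zhu, and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Applied and Computational Harmonic Analysis*, 59:85–116, 2022.

C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma. Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems. *NeurIPS*, 2023.

S. Ma, R. Bassily, and M. Belkin. The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. *ICML*, 2018.

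S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.

C. J. Shallue, J. Lee, J. Antognini, J. Sohl-Dickstein, R. Frostig, and G. E. Dahl. Measuring the effects of data parallelism on neural network training. arXiv:1811.03600, 2018.
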